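\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VM}{V_{\mathrm{Max}}}
\newcommand{\rmk}{\medskip\noindent{\bf Remark: }}

\title{All vs.\ the Rest:\\ The Most Accurate Equilibrium of a Two-Type Test Retaking Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A college wants to admit High type students and reject Low type students. Each student knows her type and may retake a test, at no cost, up to a private limit. For a symmetric pass/fail test, two possible limits and pure strategy equilibria, Kannan, Niu, Roth and Vohra showed that asking for all scores is fairer and more accurate than asking for the best one, provided that the share of High types is below a threshold.

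We allow any share of High types, any finite distribution of limits, and any scores that are independent given the type and never reveal it. We also let the college randomize. We give a closed formula for the highest accuracy attainable under any policy for reporting a completed record, even with commitment, and an explicit equilibrium that attains it when all scores are reported.

Suppose also that limits are independent of type, that some students have a single attempt, and that attempts are identically distributed. For every pass/fail test and every prior at which best-score reporting has a separating equilibrium, full reporting then has an equilibrium that is at least as accurate and has no larger gaps in false positive or false negative rates. This joint guarantee can fail when the test has three scores.
\end{abstract}

\section{Introduction}
An applicant who can pay for several sittings of an admissions test has more chances at a good score, and wealthier applicants do retake more often \cite{VC}. A college has little control over how often its applicants test. It does control what it asks to see. It may ask for the best score (``Report Max''), for the whole record (``Report All''), for the best score on each section, or for whichever scores the applicant wishes to send.

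Kannan, Niu, Roth and Vohra \cite{KNRV} compared the first two policies in equilibrium and found that Report All wins on both equity and accuracy. Their accuracy argument goes through a benchmark. Under Report All the College earns at least what it would earn from the first score alone, and in their parameter range the first score is worth more than the best score. That ranking is fragile. It is reversed in their own model when High types are common enough, and it can be reversed for other tests when High types are rare.

We therefore ask how much a college can learn from the later scores, given that students decide when to stop and can hide the number of attempts they have left. With two types and independent scores, we answer this question exactly.

\subsection{Our Model and Results}\label{sec:model}
There is a unit mass of students. Each privately knows her \emph{type} $\theta\in\{H,L\}$ and her \emph{budget} $K\in\{1,\dots,k\}$. The masses of High and Low students with budget $n$ are $h_n$ and $\ell_n$, and $p=\sum_n h_n\in(0,1)$. We write $\bar x=1-x$.

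A student's potential scores $X_1,\dots,X_k$ lie in an arbitrary measurable space, so they may be continuous or have several sections. Given her type, they are independent of each other and of her budget. Their law is $\Prb_\theta$. No score is conclusive: the two laws of $X_n$ have a likelihood ratio $r_n=d\Prb_H/d\Prb_L$ with values in $(0,\infty)$. Let $R_n=r_1(X_1)\cdots r_n(X_n)$.

A student tests at least once and at most $K$ times. She sees each score before deciding whether to go on, and she maximizes her probability of admission. Her \emph{transcript} is the ordered list of scores she obtained. The College gains $1$ from admitting a High student and loses $1$ from admitting a Low student, so its payoff is its classification accuracy minus $\bar p$. It may randomize.

A \emph{reporting policy} offers a student who has finished testing finitely many ways, possibly random, of turning her transcript into a report. The College sees only the report. All four policies above have this form.

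We call the setting of \cite{KNRV} the \emph{symmetric binary model}. It has two scores, with $\Prb_H(A)=\Prb_L(B)=\alpha\in(\frac12,1)$ on each attempt. Independently of type, the budget is $1$ with probability $\phi\in(0,1)$ and $k\ge2$ otherwise. There, Report Max has a separating equilibrium for $p$ in an interval $[\hat p_k,\hat p_k']$ with $\hat p_k<\frac12<\alpha<\hat p_k'$. Every nontrivial pure equilibrium of Report All is more accurate than it when
\[
p<p_k^{**}=\frac{\alpha-\alpha^k}{1-\alpha^k-\bar\alpha^k},
\]
a threshold that lies below $\alpha$ \cite[Theorems 6 and 10]{KNRV}.

\paragraph{Accuracy.} Our main result, Theorem \ref{th:main}, holds throughout the general model just described. The highest payoff available under any reporting policy, even to a College that can commit, is
\begin{equation}\label{eq:value}
V^*=\E_L\Big[\max_{1\le m\le k+1}\ \sum_{n=m}^{k}(h_nR_n-\ell_n)\Big].
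\end{equation}
Report All has an equilibrium that attains $V^*$ with the following rule. The College extends the transcript to length $k$ with simulated scores of a Low student. It finds the largest $m$ that attains the maximum in \eqref{eq:value}, and admits the student if she really took at least $m$ tests. High students respond by using all their attempts, and every equilibrium in which they do so pays $V^*$.

\paragraph{Equity.} For the comparison of error rates we assume that budgets are independent of type, that some students have one attempt, and that scores are identically distributed with a monotone likelihood ratio. For any separating equilibrium of Report Max, Theorem \ref{th:both} gives an equilibrium of Report All that is weakly better for the College and for every one-attempt student. If the test is pass/fail, both error rate gaps are also weakly smaller. In the symmetric binary model the payoff and both gaps improve strictly on all of $[\hat p_k,\hat p_k']$, apart from two explicit cases in which Report Max already attains $V^*$ (Corollary \ref{cor:sym}).

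\paragraph{Limits.} These comparisons do not hold for every equilibrium of Report All. Theorem \ref{th:every} says when the accuracy comparison does. With three scores, it can happen that no equilibrium matches Report Max in both accuracy and gaps (Theorem \ref{th:three}). For the symmetric binary model with $k=2$ and $\bar\alpha<p<\frac12$, we also determine exactly when the uniqueness theorem of \cite{KNRV} survives randomization (Theorem \ref{th:two}).

\subsection{Related Work}
The game, the first-score equilibrium and the measures of equity come from \cite{KNRV}. Ling, Sen and Ziani \cite{LSZ} add costly effort and compare fixed rules for aggregating two sittings. We have no effort, but we optimize over all admission rules. Brocas and Carrillo \cite{BC} and Henry and Ottaviani \cite{HO} study persuasion by stopping a public sequence of tests. Herresthal \cite{Her} shows that a decision maker can gain when testing is hidden, and Di Tillio, Ottaviani and S{\o}rensen \cite{DOS} show that the best of several draws can be more informative than a single draw. These results warn against taking the superiority of Report All for granted.

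That a receiver can reach her commitment payoff in equilibrium is a familiar theme in games with evidence \cite{GR,Sher,HKP,BDL19}. See \cite{BDL26,Lip} for stochastic evidence and \cite{VER} for a general principal--agent result. With finitely many scores, the bare existence of such an equilibrium in our game follows from the team-maxmin argument of von Stengel and Koller \cite{vSK}, as Section \ref{sec:general} explains. We claim no novelty for that principle. It does not identify the optimal payoff, the admission rule, the students' behavior or the error rates, and these are our contribution.

The closest explicit solution we know is that of Gao \cite{Gao}. Her sender holds a dataset of unknown size, bad types imitate good ones, and beliefs are ironed over the size of the dataset. That sender sees all the data before acting, and the solution is for a limit without sampling noise. Our students face noisy scores and must stop without seeing the later ones.

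The tools we use are classical. The maximum in \eqref{eq:value} is an ironing step, as in isotonic regression \cite{BBBB}, and its expectation is a prophet's value in the sense of \cite{KS}. Our Low students follow an earliest-deadline-first rule, described by a recursion of Lindley's type \cite{Lin}. Our admission rule is one minus the Az\'ema supermartingale \cite{Aze} of a random time.

\section{Reporting the Max Score}\label{sec:max}
Let $\F_n$ be generated by $X_1,\dots,X_n$. Under $\Prb_L$ the variables $r_n(X_n)$ are independent with mean one, and $\E_H Z=\E_L[R_nZ]$ for bounded $\F_n$-measurable $Z$. All functions and sets below are measurable. Define
\[
w_n=h_nR_n-\ell_n,\qquad T_m=\sum_{n=m}^k w_n,\qquad T_{k+1}=0.
\]
We will use the \emph{Harris inequality} \cite{Har,EPW}: if $f$ and $g$ are coordinatewise nondecreasing functions of finitely many independent real random variables, with $f$ bounded and $g$ integrable, then $\E[fg]\ge\E f\,\E g$.

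The following assumption is used in this section and in Section \ref{sec:comp}. It is not needed for the main theorem.

\medskip\noindent{\bf Assumption S.} We have $h_n=p\pi_n$ and $\ell_n=\bar p\pi_n$ for a distribution $\pi$ with $\pi_1>0$. Scores are real and identically distributed given the type, and their likelihood ratio $r$ is nondecreasing.
\medskip

As in \cite{KNRV}, we consider \emph{separating equilibria} of Report Max. In such an equilibrium there is an upper interval $G$ of passing scores, with $0<\Prb_L(X_1\in G)<1$. Students test until they pass or run out of attempts, and admitting exactly the reports in $G$ is a best response for the College. Let $\tau$ be the first $n$ with $X_n\in G$, and let $\tau=k+1$ if there is none.

\begin{theorem}\label{th:max}
Under Assumption S, a separating equilibrium of Report Max pays the College $\VM=\E_L T_\tau$. Moreover, $p\,r(x)\ge\bar p$ for almost every $x\in G$.
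\end{theorem}
\begin{proof}
A student with budget $n$ is admitted exactly when $\tau\le n$, and this event lies in $\F_n$. Hence $\VM=\E_L\sum_n\one\{\tau\le n\}w_n=\E_LT_\tau$.

Let $a_\theta=\Prb_\theta(X_1\in G)$ and $\kappa(a)=\sum_{n=1}^k\Prb(K\ge n)(1-a)^{n-1}$. On $G$, the law of a type $\theta$ student's report is $\kappa(a_\theta)$ times the law of her first score. Since the College admits these reports, $p\,\kappa(a_H)r(x)\ge\bar p\,\kappa(a_L)$ almost everywhere on $G$. The Harris inequality applied to $r$ and $\one_G$ gives $a_H\ge a_L$. So $0<\kappa(a_H)\le\kappa(a_L)$, and the claim follows.
\end{proof}

Report Max thus collects $T_m$ at a stopping time. We show next that Report All can collect it at the time that is best in hindsight.

\section{Reporting All Scores}\label{sec:all}
An \emph{admission rule} is a sequence $u=(u_1,\dots,u_k)$, where $u_n(X_1,\dots,X_n)\in[0,1]$ is the probability of admitting that transcript. A strategy for a student with budget $K$ is a nonnegative adapted sequence $\sigma_1,\dots,\sigma_K$ with sum one. Here $\sigma_n$ is the probability, given her scores, that she stops after exactly $n$ tests. We aggregate strategies by type:
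\[
\eta_n=\sum_{K\ge n}h_K\sigma_n^{H,K},\qquad \lambda_n=\sum_{K\ge n}\ell_K\sigma_n^{L,K}.
\]
If High students use all their attempts, then $\eta=h$. The College's payoff is
\begin{equation}\label{eq:U}
U(u,\eta,\lambda)=\E_L\sum_{n=1}^k u_n(\eta_nR_n-\lambda_n).
\end{equation}
In an \emph{equilibrium}, each type and budget of positive mass maximizes its admission probability, and $u$ maximizes \eqref{eq:U}. The latter means that, almost surely, $u_n=1$ where $\eta_nR_n>\lambda_n$ and $u_n=0$ where $\eta_nR_n<\lambda_n$. Beliefs at transcripts that nobody reports are unrestricted.

High students who best respond to $u$ maximize $U$, and Low students who best respond minimize it. Best responses exist by backward induction. The payoff from committing to $u$ is therefore
\[
V(u)=\max_\eta\min_\lambda U(u,\eta,\lambda).
\]
This covers every reporting policy. Given a policy and the College's response to reports, let $u_n$ be the highest admission probability available to a student who stops with $(X_1,\dots,X_n)$. When students best respond, the College earns $V(u)$.

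Let $M$ be the largest $m\in\{1,\dots,k+1\}$ that maximizes $T_m$, so that $V^*=\E_LT_M$. Define
\begin{equation}\label{eq:rule}
u_n^*=\Prb_L(M\le n\mid\F_n)
\end{equation}
by integrating out $X_{n+1},\dots,X_k$. This is the rule described in Section \ref{sec:model}. Finally, let $V_1=\E_L(pR_1-\bar p)^+$ be the value of the first score alone.

\begin{theorem}[Optimal Equilibrium]\label{th:main}
In the two-type model of Section \ref{sec:model}:
\begin{enumerate}
\item $V(u)\le V^*$ for every admission rule $u$. Hence no reporting policy pays the College more than $V^*$, with or without commitment.
\item Report All has an equilibrium with payoff $V^*$ in which the College uses $u^*$ and High students use all their attempts.
\item The lowest and highest equilibrium payoffs under Report All are $V_1$ and $V^*$. Every equilibrium in which High students use all their attempts pays $V^*$.
\end{enumerate}
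\end{theorem}

\rmk If all $h_n$ are positive, every transcript is on the path of the equilibrium in part 2. The equilibrium then makes no use of off-path beliefs.
\medskip

The proof uses three lemmas, which concern the Low students, the High students and the College in turn. For $d\in[0,\infty)^k$ let
\[
\Psi(d)=\max_{1\le m\le k+1}\sum_{n=m}^k(d_n-\ell_n),
\]
and let $M(d)$ be the largest maximizer. We write $\eta R$ for the vector $(\eta_nR_n)_n$. Thus $\Psi(hR)=T_M$ and $M(hR)=M$. For $n\le k$,
\begin{equation}\label{eq:mono}
M(d)\le n\quad\Longleftrightarrow\quad \max_{1\le m\le n}\ \min_{n\le j\le k}\ \sum_{i=m}^j(d_i-\ell_i)>0,
\end{equation}
since both sides say that some tail sum starting at or before $n$ strictly exceeds all those starting after $n$. In particular, $\one\{M(d)\le n\}$ is nondecreasing in every coordinate of $d$.

The first lemma shows how Low students can hide among High students. Those with the fewest attempts should stop first.

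\begin{lemma}\label{lem:low}
For every nonnegative adapted sequence $d$, the Low students have strategies such that
\[
\sum_{n=1}^k(d_n-\lambda_n)^+=\Psi(d)
\]
on every sequence of scores.
\end{lemma}
\begin{proof}
Let $b_n=\ell_1+\dots+\ell_n$, so that $b_0=0$ and $b_k=\bar p$. Define the nondecreasing adapted sequence
\[
c_0=0,\qquad c_n=\max\{c_{n-1}+d_n,\ b_n\}.
\]
A Low student with budget $K$ draws $z$ uniformly from $(b_{K-1},b_K]$ and stops at the first $n$ with $c_n\ge z$. She stays within her budget because $c_K\ge b_K$. These strategies give $\lambda_n=\min\{c_n,\bar p\}-\min\{c_{n-1},\bar p\}$. We claim that
\[
(d_n-\lambda_n)^+=(c_n-\bar p)^+-(c_{n-1}-\bar p)^+.
\]
If $c_n\le\bar p$, then $\lambda_n=c_n-c_{n-1}\ge d_n$ and both sides vanish. If $c_n>\bar p$, then $c_n>b_n$, so $d_n=c_n-c_{n-1}$. In that case $d_n-\lambda_n$ equals the right side, which is nonnegative.

Summing over $n$ and using $c_k\ge\bar p$ gives $\sum_n(d_n-\lambda_n)^+=c_k-\bar p$. Unrolling the recursion gives $c_k=\max_{0\le j\le k}\big(b_j+\sum_{n>j}d_n\big)$. Hence $c_k-\bar p=\Psi(d)$.
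\end{proof}

The College might hope to gain by having High students stop early on good scores. The second lemma rules this out.

\begin{lemma}\label{lem:high}
For all strategies of the High students, $\E_L[\Psi(\eta R)\mid\F_1]\le\E_L[\Psi(hR)\mid\F_1]$.
\end{lemma}
\begin{proof}
For $1\le j\le k$, modify the High strategies so that a student behaves as before until she takes test $j$, and then uses her whole budget. Let $\eta^j$ be the resulting aggregate. Then $\eta^k=\eta$ and $\eta^1=h$. By the tower property it suffices to prove, for $1\le j<k$, that
\begin{equation}\label{eq:step}
\E_L[\Psi(\eta^{j+1}R)\mid\F_j]\le\E_L[\Psi(\eta^{j}R)\mid\F_j].
\end{equation}
For $n>j$ put
\[
e_n=h_n\sigma_j^{H,n},\qquad g_n=h_n\Big(1-\sum_{i\le j}\sigma_i^{H,n}\Big).
\]
These are the masses of High students with budget $n$ who stop after test $j$ and who go beyond it, respectively. Both are nonnegative and $\F_j$-measurable. The two aggregates agree before time $j$, and
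\[
\eta^{j+1}_j=\eta^j_j+\sum_{n>j}e_n,\qquad \eta_n^{j+1}=g_n\quad\text{and}\quad\eta_n^j=g_n+e_n\quad\text{for }n>j.
\]
Define an intermediate vector $d$ by
\[
d_n=\eta_n^jR_n\quad(n\le j),\qquad d_n=g_nR_n+e_nR_j\quad(n>j).
\]
We obtain $d$ from $\eta^{j+1}R$ by moving the amount $e_nR_j$ from coordinate $j$ to coordinate $n$, for each $n>j$. No tail sum decreases, so $\Psi(\eta^{j+1}R)\le\Psi(d)$. Next, evaluating the maximum that defines $\Psi(\eta^jR)$ at $m=M(d)$ gives
\[
\Psi(\eta^jR)\ \ge\ \Psi(d)+\sum_{n>j}e_n\,\one\{M(d)\le n\}\,(R_n-R_j).
\]
Condition on $\F_j$. Every coordinate of $d$ is a nondecreasing function of the independent variables $r_i(X_i)$, $i>j$. By \eqref{eq:mono}, so is $\one\{M(d)\le n\}$. The difference $R_n-R_j$ is also nondecreasing in these variables, and it has conditional mean zero. By the Harris inequality each term of the last sum has nonnegative conditional mean. This proves \eqref{eq:step}.
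\end{proof}

The third lemma says that under $u^*$ one more test never hurts a student in expectation.

\begin{lemma}\label{lem:college}
The sequence $u^*$ is a submartingale under both $\Prb_L$ and $\Prb_H$. Moreover, $U(u^*,h,\ell)=V^*$.
\end{lemma}
\begin{proof}
For $n<k$ we have $\E_L[u_{n+1}^*\mid\F_n]=\Prb_L(M\le n+1\mid\F_n)\ge u_n^*$. By \eqref{eq:mono}, $\one\{M\le n+1\}$ is a nondecreasing function of $r_1(X_1),\dots,r_k(X_k)$. By independence, once the first $n$ scores are fixed, $u_{n+1}^*$ is a nondecreasing function of $r_{n+1}(X_{n+1})$. The Harris inequality gives
\[
\E_H[u_{n+1}^*\mid\F_n]=\E_L[r_{n+1}(X_{n+1})\,u_{n+1}^*\mid\F_n]\ge\E_L[u_{n+1}^*\mid\F_n]\ge u_n^*.
\]
Finally, $w_n$ is $\F_n$-measurable, so
\[
U(u^*,h,\ell)=\E_L\sum_nu_n^*w_n=\E_L\sum_n\one\{M\le n\}w_n=\E_LT_M=V^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
{\bf Part 1.} Fix $u$ and let $\eta$ come from best responses of the High students. Let $\lambda$ be given by Lemma \ref{lem:low} with $d=\eta R$. Then
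\[
V(u)\le U(u,\eta,\lambda)\le\E_L\sum_n(\eta_nR_n-\lambda_n)^+=\E_L\Psi(\eta R)\le V^*,
\]
where the last step is Lemma \ref{lem:high}.

\medskip\noindent{\bf Part 2.} By Lemma \ref{lem:college} and optional stopping, using all attempts is a best response to $u^*$ for every student. So $h$ is a best response for the High students, and
\begin{equation}\label{eq:guarantee}
\min_\lambda U(u^*,h,\lambda)=U(u^*,h,\ell)=V^*.
\end{equation}
Let $\lambda^*$ be given by Lemma \ref{lem:low} with $d=hR$. Then
\[
V^*\le U(u^*,h,\lambda^*)\le\max_uU(u,h,\lambda^*)=\E_L\sum_n(h_nR_n-\lambda_n^*)^+=V^*,
\]
so both inequalities are equalities. The second says that $u^*$ is a best response for the College. The first says that $\lambda^*$ maximizes the mass of admitted Low students. That mass is a sum over budgets, so each Low budget of positive mass is best responding. Hence $(u^*,h,\lambda^*)$ is an equilibrium with payoff $V^*$.

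\medskip\noindent{\bf Part 3.} The rule $u_n=\one\{pR_1>\bar p\}$ earns $V_1$ whatever the students do. Every equilibrium therefore pays at least $V_1$. This rule, with all students stopping after one test, is itself an equilibrium. Parts 1 and 2 give the upper end of the range. If High students use all their attempts in some equilibrium, then by \eqref{eq:guarantee} the College can secure $V^*$ by switching to $u^*$. So that equilibrium pays $V^*$.
\end{proof}

\section{Comparisons}\label{sec:comp}
\subsection{Equity and Accuracy Together}
The rule $u^*$ may turn away a student with a single good score, in order to make Low students less willing to stop on such a score. That is hard on students with one attempt. We can protect them and still match the accuracy of Report Max. Given a passing set $G$, define
\[
u_n^G=\begin{cases}1&\text{if }X_1\in G,\\ u_n^*&\text{otherwise.}\end{cases}
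\]
The \emph{gap} for type $\theta$ and budget $n$ is the admission probability of such a student minus that of a student of the same type with budget $1$. It measures the disparity in false negative rates when $\theta=H$, and in false positive rates when $\theta=L$.

\begin{theorem}\label{th:both}
Under Assumption S, fix a separating equilibrium of Report Max with passing set $G$. Report All has an equilibrium with admission rule $u^G$ and the following properties.
\begin{enumerate}
\item Its payoff is $\VM+\E_L[(T_M-T_\tau)\one\{\tau>1\}]\ge\VM$. No rule $u$ with $u_1=1$ on $G$ has a higher value $V(u)$.
\item A student with one attempt is at least as likely to be admitted as under Report Max, whatever her score.
\item Suppose that (a) the test has two scores, or (b) $r(x)\le\min\{1,\bar p/p\}$ for all $x\notin G$. Then every gap lies between zero and the corresponding gap under Report Max.
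\end{enumerate}
\end{theorem}
\begin{proof}
Let students stop at once if $X_1\in G$, and otherwise play as in part 2 of Theorem \ref{th:main}. On $\{X_1\in G\}$ stopping guarantees admission. There $\eta_1=p$ and $\lambda_1=\bar p$, so admission is optimal for the College by Theorem \ref{th:max}. On $\{X_1\notin G\}$ the College's pointwise optimality condition is unchanged. The students' strategies remain optimal there too, because an optimal strategy is optimal conditional on almost every first score. So this is an equilibrium.

By Lemma \ref{lem:college}, $u^G$ is a submartingale for both types. A student of type $\theta$ and budget $n$ is therefore admitted with probability $\E_\theta u_n^G$, which is nondecreasing in $n$.

\medskip\noindent{\bf Part 1.} The payoff is
\[
\E_L\sum_nu_n^Gw_n=\E_L\big[T_1\one\{\tau=1\}+T_M\one\{\tau>1\}\big].
\]
Subtracting $\VM=\E_LT_\tau$ gives the formula. Now take any $u$ with $u_1=1$ on $G$, and let students best respond. Those with $\tau=1$ are all admitted and contribute $\E_L[(pR_1-\bar p)\one\{\tau=1\}]=\E_L[T_1\one\{\tau=1\}]$. On $\{\tau>1\}\in\F_1$, the Low students do at least as well as with the strategies of Lemma \ref{lem:low} for $d=\eta R$. So this event contributes at most $\E_L[\Psi(\eta R)\one\{\tau>1\}]$. By Lemma \ref{lem:high}, that is at most $\E_L[T_M\one\{\tau>1\}]$.

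\medskip\noindent{\bf Part 2.} This is the inequality $u_1^G\ge\one\{X_1\in G\}$.

\medskip\noindent{\bf Part 3.} The gap under Report Max is $\Prb_\theta(1<\tau\le n)$. It suffices to show that, on every sequence of scores,
\begin{equation}\label{eq:gap}
u_n^G-u_1^G\le\one\{1<\tau\le n\}.
\end{equation}
This is immediate if $\tau\le n$, so suppose $\tau>n$. Under either (a) or (b), failing scores have $r\le1$, and hence $R_1\ge\dots\ge R_n$. Consider a completion of the first $n$ scores for which $M\le n$. Since $M$ is the largest maximizer, $w_M=T_M-T_{M+1}>0$. Hence $pR_i>\bar p$ for all $i\le M$.

Under (b) this contradicts $pR_1\le\bar p$. So no such completion exists, and $u_n^G=0$.

Under (a), it gives $w_1>0$ and $w_i\ge0$ for all $i\le M$. If $M>1$ we would have $T_1>T_M$, so $M=1$. Write $B$ for the failing score. Then
\[
u_n^G=\Prb_L(M\le1\mid X_1=\dots=X_n=B)\le\Prb_L(M\le1\mid X_1=B)=u_1^G.
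\]
The inequality follows from \eqref{eq:mono} and independence, because $B$ has the smaller likelihood ratio. This proves \eqref{eq:gap}.
\end{proof}

\rmk The gain in part 1 is strict if $k\ge2$, $\pi_k>0$, and $r(X_1)$ falls below every positive bound with positive probability, as it does for Gaussian scores with different means and equal variances. With positive probability, $k-1$ very poor scores are then followed by a pass that leaves $T_\tau=w_k<0\le T_M$.

\begin{corollary}\label{cor:sym}
In the symmetric binary model, suppose Report Max has a separating equilibrium. If $k=2$ and $\frac12\le p\le\alpha$, or if $k=3$ and $p=\alpha$, then $\VM=V^*$. In every other case, the equilibrium of Theorem \ref{th:both} has a strictly higher payoff and strictly smaller false positive and false negative gaps than Report Max.
\end{corollary}
\begin{proof}
Here $T_1=w_1+w_k$ and $T_2=\dots=T_k=w_k$. If $p>\alpha$, then $w_1>0$ after a first score of $B$. So $T_1>T_\tau$ on sequences that start with $BA$, and the payoff gain is strict.

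Let $p\le\alpha$. On the sequence $B\cdots BA$ we have $T_\tau=\bar\phi\,\big(p(\bar\alpha/\alpha)^{k-2}-\bar p\big)$. This is negative outside the two listed cases, so the gain is again strict. In the listed cases, $w_k\ge0$ on sequences containing an $A$ and $w_k<0$ on $B\cdots B$. Also $w_1\ge0$ after $A$ and $w_1\le0$ after $B$. Hence $\tau$ always maximizes $T_m$, and $\VM=V^*$.

Finally, suppose that one of the two gaps equals its value under Report Max. All sequences have positive probability, so \eqref{eq:gap} with $n=k$ is always an equality. The sequence $B\cdots BA$ forces $u_1^G(B)=0$, and then $u_k^G=\one\{\tau\le k\}$. The two policies then have the same admission probabilities and the same payoff. A strict payoff gain therefore makes both gaps strictly smaller.
\end{proof}

\rmk Randomization is needed for this corollary. When $\alpha<p<\hat p_k'$, every pure equilibrium of Report All admits all students \cite[Lemma 5.1]{KNRV}. That pays strictly less than $\VM$, because under Report Max the College then strictly prefers to reject a report of $B$.

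\subsection{Other Equilibria and Richer Tests}
We first ask when the accuracy comparison can be made without selecting an equilibrium.

\begin{theorem}\label{th:every}
Under Assumption S, fix a separating equilibrium of Report Max.
\begin{enumerate}
\item Every equilibrium of Report All pays strictly more than $\VM$ if and only if $V_1>\VM$. In the symmetric binary model this condition is $p<p_k^{**}$.
\item Every equilibrium of Report All in which High students do not stop before they pass or run out of attempts pays at least $\VM$.
\end{enumerate}
\end{theorem}
\begin{proof}
The equivalence follows from part 3 of Theorem \ref{th:main}. In the symmetric binary model, Theorem \ref{th:max} gives $p\ge\bar\alpha$. For $p\le\alpha$ we have $V_1-\VM=\bar\phi[(\alpha-\alpha^k)\bar p-(\bar\alpha-\bar\alpha^k)p]$, as computed in \cite[Lemma 5.3]{KNRV}. This is positive exactly when $p<p_k^{**}$. For $p>\alpha$, $V_1$ is the payoff from admitting everyone, which is at most $\VM$.

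For part 2, the College can switch to $u_n=\one\{\tau\le n\}$. This admits the same mass of High students as Report Max, and no larger mass of Low students.
\end{proof}

Next we show that part 3 of Theorem \ref{th:both} needs some restriction on the test, whichever equilibrium is selected.

\begin{theorem}\label{th:three}
There is an instance with three scores and $k=2$, satisfying Assumption S, with the following property. Report Max has a separating equilibrium whose false negative gap is below $0.01$. Every equilibrium of Report All that is at least as accurate has a false negative gap above $0.39$.
\end{theorem}
\begin{proof}
Let $p=\frac15$ and $\pi_1=\pi_2=\frac12$. The scores $A>B>C$ have the following laws.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Type & $A$ & $B$ & $C$\\ \hline
$H$ & $0.01$ & $0.9899$ & $0.0001$\\ \hline
$L$ & $0.0001$ & $1/3$ & $2/3-0.0001$\\ \hline
\end{tabular}
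\end{center}
Take $G=\{A\}$ under Report Max. The report $A$ has High mass $0.00299$ and Low mass below $0.00012$. The report $B$ has High mass at most $0.2$ and Low mass at least $\frac45\cdot\frac13\cdot0.9999>0.26$. The report $C$ has High mass at most $0.00002$ and Low mass above $0.26$. So this is a separating equilibrium. It has $\VM>0.0028$ and a false negative gap of $0.0099$.

Take an equilibrium of Report All that pays at least $\VM$. Students whose first score is $A$ or $C$ contribute at most $\frac15\cdot0.0101<0.0028$. So those whose first score is $B$ contribute a positive amount. Let $z=u_1(B)$, and let $W_\theta\ge z$ be the admission probability of a type $\theta$ student with two attempts and first score $B$. Positivity implies
\[
\frac15\cdot\frac{z+W_H}{2}>\frac4{15}\cdot\frac{z+W_L}{2}\ge\frac{4z}{15},
\]
so $z<\frac35W_H$. All High students who can retake after $B$ therefore do so. The transcript $BB$ then has High mass $0.9899^2/10>0.09$ and Low mass at most $\frac25\cdot\frac19<0.05$. It must be admitted, so $W_H\ge0.9899$. The false negative gap is at least $0.9899\,(W_H-z)>\frac25\cdot0.9899^2>0.39$.
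\end{proof}

Last, we return to the symmetric binary model with $k=2$ and $\bar\alpha<p<\frac12$. There, every pure equilibrium of Report All admits exactly the students whose first score is $A$ \cite[Theorem 2]{KNRV}.

\begin{theorem}\label{th:two}
In the symmetric binary model with $k=2$ and $\bar\alpha<p<\frac12$, let
\[
\Delta=\phi(p-\bar\alpha)-\bar\phi\bar\alpha(1-2p).
\]
With randomization allowed, the first-score outcome is the unique equilibrium outcome of Report All if and only if $\Delta>0$. If $\Delta\le0$, then $u^*$ admits a single $A$ with probability $\bar\alpha$, admits $AA$, and rejects all other transcripts. In that case $V^*=V_1-\alpha\Delta$.
\end{theorem}
\begin{proof}
{\bf Case 1: $\Delta\le0$.} On $AA$ both $w_1$ and $w_2$ are positive, so $M=1$. On $BA$ and $BB$ both are negative, so $M=3$. On $AB$ we have $T_2<0$ and $T_1=\Delta/\bar\alpha\le0$, so $M=3$. Formula \eqref{eq:rule} gives the stated rule, whose outcome differs from the first-score outcome. Also $V_1=\E_L[T_1\one\{X_1=A\}]=V^*+\alpha\bar\alpha\cdot\Delta/\bar\alpha$.

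\medskip\noindent{\bf Case 2: $\Delta>0$.} Fix an equilibrium and a first score $x$. Put $z=u_1(x)$ and $W_\theta=\max\{z,\E_\theta u_2(x,X_2)\}$. Since $\bar\alpha/\alpha\le r\le\alpha/\bar\alpha$, we have
\[
\bar\alpha W_H\le\alpha W_L\qquad\text{and}\qquad\alpha(1-W_H)\ge\bar\alpha(1-W_L).
\]
For $x=B$, the College's payoff from these students is
\[
p\bar\alpha(\phi z+\bar\phi W_H)-\bar p\alpha(\phi z+\bar\phi W_L)\le\alpha(p-\bar p)(\phi z+\bar\phi W_L).
\]
It could earn zero by rejecting them all. Hence $z=W_L=0$, and so $W_H=0$. For $x=A$, admitting all of these students would change its payoff by
\[
\phi(p-\bar\alpha)(1-z)+\bar\phi\big[p\alpha(1-W_H)-\bar p\bar\alpha(1-W_L)\big]\ \ge\ \Delta(1-z),
\]
where we also used $1-W_L\le1-z$. The change cannot be positive, so $z=1$. This is the first-score outcome.
\end{proof}

Table \ref{tab:ex} gives an example with $\Delta<0$. The most accurate equilibrium has a larger false negative gap than Report Max, which is why Theorem \ref{th:both} uses $u^G$ in place of $u^*$.

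\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & Payoff & False negative gap & False positive gap\\ \hline
Max & $0.052$ & $0.16$ & $0.16$\\ \hline
All, rule $u^G$ (first score) & $0.100$ & $0$ & $0$\\ \hline
All, rule $u^*$ & $0.128$ & $0.48$ & $0$\\ \hline
\end{tabular}
\caption{\label{tab:ex}Three equilibria for $k=2$, $\alpha=0.8$, $p=0.3$ and $\phi=0.25$}
\end{table}

\section{The General Case: More Types, Dependent Scores}\label{sec:general}
Formula \eqref{eq:value} was derived for two types and independent scores. For finite score sets, the optimality of Report All needs neither assumption. The proof is the argument of von Stengel and Koller \cite{vSK}, with the College and the students it wants forming the team.

Suppose there are finitely many scores and finitely many classes $t$ of students. A class has mass $\mu_t>0$, value $v_t\in\mathbb R$ to the College, budget $K_t\le k$, and an arbitrary law $\Prb_t$ of score sequences. Each student knows her class. As before, $U$ is the College's payoff and $V(u)$ is its payoff when students best respond to $u$.

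\begin{theorem}\label{th:general}
In this finite model, let $G$ be a possibly empty set of scores such that $\sum_t\mu_tv_t\Prb_t(X_1=x)\ge0$ for each $x\in G$. Report All has an equilibrium that admits every student whose first score is in $G$ and pays $\max\{V(u):u_1=1\text{ on }G\}$.
\end{theorem}
\begin{proof}
Strategies and payoffs separate over the first score $x$, so we treat each $x$ as its own game. For $x\in G$, stopping at once and being admitted is an equilibrium. Every rule with $u_1(x)=1$ gives the same outcome.

For $x\notin G$, let $u^\circ$ maximize the continuous function $V$ over all admission rules of that game. Fix best responses $\sigma^+$ to $u^\circ$ for the classes with $v_t\ge0$, and let $\sigma^-$ range over the strategies of the other classes. For every $u$,
\[
\min_{\sigma^-}U(u,\sigma^+,\sigma^-)\le V(u)\le V(u^\circ)=\min_{\sigma^-}U(u^\circ,\sigma^+,\sigma^-).
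\]
So $u^\circ$ is a maxmin strategy in the zero-sum game with payoff $U(\cdot,\sigma^+,\cdot)$. That payoff is affine in each argument, and both strategy sets are polytopes. By the minimax theorem some $\sigma^-$ forms a saddle point with $u^\circ$. The College is then best responding. So are the classes with $v_t<0$, since minimizing $U$ means maximizing their admission probabilities. The payoff is $V(u^\circ)$.
\end{proof}

\section{Discussion}
In our model the case for Report All does not depend on the first score being worth more than the best one. Full reporting has an equilibrium that is as accurate as any way of filtering the completed record, and the College can carry out the optimal rule by simulating one continuation of each transcript. For pass/fail tests satisfying Assumption S, the agreement between equity and accuracy found in \cite{KNRV} extends to every prior at which Report Max separates, in a suitable equilibrium. For richer tests the College can still protect students with one attempt, but narrowing the gaps may cost accuracy.

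Our proofs use the assumptions that students know their type and that retakes within the budget are free. The upper bound does not cover policies that collect messages before testing ends, such as declaring the number of sittings in advance. We leave these variants open, along with an explicit solution for more than two types.

\begin{thebibliography}{KNRV21}

\bibitem[Az\'e72]{Aze} J.~Az\'ema. Quelques applications de la th\'eorie g\'en\'erale des processus I. \emph{Inventiones Mathematicae} 18, 1972.

\bibitem[BBBB72]{BBBB} R.~Barlow, D.~Bartholomew, J.~Bremner and H.~Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[BC07]{BC} I.~Brocas and J.~Carrillo. Influence through ignorance. \emph{RAND Journal of Economics} 38, 2007.

\bibitem[BDL19]{BDL19} E.~Ben-Porath, E.~Dekel and B.~Lipman. Mechanisms with evidence: commitment and robustness. \emph{Econometrica} 87, 2019.

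\bibitem[BDL26]{BDL26} E.~Ben-Porath, E.~Dekel and B.~Lipman. Mechanism design for acquisition of/stochastic evidence. \emph{Theoretical Economics} 21, 2026.

\bibitem[DOS21]{DOS} A.~Di Tillio, M.~Ottaviani and P.~N.~S{\o}rensen. Strategic sample selection. \emph{Econometrica} 89, 2021.

\bibitem[EPW67]{EPW} J.~Esary, F.~Proschan and D.~Walkup. Association of random variables, with applications. \emph{Annals of Mathematical Statistics} 38, 1967.

\bibitem[Gao23]{Gao} Y.~Gao. Inference from selectively disclosed data. arXiv:2204.07191, version of November 2023.

\bibitem[GR06]{GR} J.~Glazer and A.~Rubinstein. A study in the pragmatics of persuasion: a game theoretical approach. \emph{Theoretical Economics} 1, 2006.

\bibitem[Har60]{Har} T.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 1960.

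\bibitem[Her22]{Her} C.~Herresthal. Hidden testing and selective disclosure of evidence. \emph{Journal of Economic Theory} 200, 2022.

\bibitem[HKP17]{HKP} S.~Hart, I.~Kremer and M.~Perry. Evidence games: truth and commitment. \emph{American Economic Review} 107, 2017.

\bibitem[HO19]{HO} E.~Henry and M.~Ottaviani. Research and the approval process: the organization of persuasion. \emph{American Economic Review} 109, 2019.

\bibitem[KNRV21]{KNRV} S.~Kannan, M.~Niu, A.~Roth and R.~Vohra. Best vs.\ all: equity and accuracy of standardized test score reporting. arXiv:2102.07809, 2021.

\bibitem[KS77]{KS} U.~Krengel and L.~Sucheston. Semiamarts and finite values. \emph{Bulletin of the American Mathematical Society} 83, 1977.

\bibitem[Lin52]{Lin} D.~Lindley. The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society} 48, 1952.

\bibitem[Lip23]{Lip} B.~Lipman. Evidence in games and mechanisms, part 2: mechanism design. Hotelling Lectures, 2023.

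\bibitem[LSZ26]{LSZ} C.~Ling, D.~Sen and J.~Ziani. Effort matters in score-based admissions: how retaking and aggregation shape test scores. arXiv:2607.25974, 2026.

\bibitem[She11]{Sher} I.~Sher. Credibility and determinism in a game of persuasion. \emph{Games and Economic Behavior} 71, 2011.

\bibitem[VC03]{VC} J.~Vigdor and C.~Clotfelter. Retaking the SAT. \emph{Journal of Human Resources} 38, 2003.

\bibitem[VER21]{VER} Rajiv Vohra, F.~Espinosa and D.~Ray. A principal-agent relationship with no advantage to commitment. Bravo Working Paper 2021-003, 2021.

\bibitem[vSK97]{vSK} B.~von Stengel and D.~Koller. Team-maxmin equilibria. \emph{Games and Economic Behavior} 21, 1997.

\end{thebibliography}
\end{document}
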